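\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}

\title{A Coupling Proof of the Hallucinated Reward Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that uses a flawed dynamics model asks for rewards in states
that the environment may never produce. Talvitie (2018) showed that
the resulting value error is at most the hallucinated reward error,
and that this is in turn at most a sum of separate reward and dynamics
errors. This paper proves both results directly from a single random
pair of rollouts, with no computation on state distributions. The
first takes one application of Jensen's inequality and the second
takes one pointwise inequality. An appendix shows that the control
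guarantee originally derived from these results is false as stated,
and proves a corrected version.
\end{abstract}

\section{Introduction}

In model-based reinforcement learning (MBRL), an agent evaluates its
actions by simulating their consequences with a learned dynamics model
and scoring them with a learned reward model. If the dynamics model is
imperfect, the simulation drifts away from what would really
happen. The quality of the evaluation then depends on what the reward
model says about the wrong states.

\citet{t18} measured this by running the same actions in the model and
the environment and comparing the two reward sequences. The main
result of that paper is that this \emph{hallucinated reward error}
bounds the value error (Theorem 5 there), and does so at least as
tightly as a bound that treats rewards and dynamics separately
(Theorem 6 there). The original proofs expand and rearrange sums over
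states and action sequences. Here we keep the two rollouts as random
variables, so that these sums never need to be written. The tools are
standard, and the contribution is the simpler derivation.

\subsection{An Example}\label{sec:example}

Consider an environment with one action and one state $x$, which pays
reward $M$ at every step. The model has an extra, spurious state
$x'$. From either state it moves to $x'$ with probability $p$ and to
$x$ otherwise. It predicts reward $M$ at $x$ and reward $r \le M$ at
$x'$.

Start both systems at $x$. At each step after the first, their states
differ with probability $p$, and when the states differ the rewards
differ by $M-r$. With discount $\gamma$ and horizon $T$, the value
error is therefore
\begin{equation}\label{eq:example}
(M-r)\,p\sum_{t=1}^{T-1}\gamma^t .
\end{equation}
We found this without computing either value. We subtracted the
rewards first and averaged afterwards, and the general proof does the
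same.

Section \ref{sec:background} defines the quantities involved, and
Section \ref{sec:proof} contains the entire proof. Section
\ref{sec:implications} compares it with earlier arguments and
discusses the consequences for control.

\section{Background}\label{sec:background}

We use the setting of \citet{t18}. The environment is a Markov
decision process with discrete states and actions, discount
$\gamma\in[0,1)$, and rewards $R_s^a\in[0,M]$. Its dynamics $P$ are
deterministic: action $a$ takes state $s$ to $\sigma_s^a$. The model
has transition distributions $\hat P_z^a$, which may be stochastic,
and rewards $\hat R_z^a$. It is defined on a superset of the
environment's states.

The rollout policy $\rho$ is \emph{blind}, meaning that it may consult
its earlier actions but not the states. Let $Q_T^\rho(s,a)$ be the
expected discounted sum of the first $T$ rewards when the environment
starts at $s$, the first action is $a$, and $\rho$ chooses the
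rest. Let $\hat Q_T^\rho(s,a)$ be the same expectation in the model,
which we assume exists. Given a distribution $\xi$ on the
environment's state-action pairs, the \emph{value error} is
\[
\epsilon_{val}=\E_{(s,a)\sim\xi}\big|Q_T^\rho(s,a)-\hat Q_T^\rho(s,a)\big|.
\]

\subsection{Errors Along Parallel Rollouts}

The following experiment is due to \citet{t14,t17}. Draw
$(s_1,a_1)\sim\xi$ and then $a_{2:T}\sim\rho(\cdot\mid a_1)$. Execute
these actions in both systems:
\begin{equation}\label{eq:rollout}
z_1=s_1,\qquad s_{t+1}=\sigma_{s_t}^{a_t},\qquad
z_{t+1}\sim\hat P_{z_t}^{a_t}.
\end{equation}
In the notation of \citet{t18}, $H^t_{\xi,\rho}$ is by definition the
law of $(s_t,z_t,a_t)$, and $D^t_{\xi,\rho}$ is the law of
$(s_t,a_t)$. So the three errors studied there are
\begin{align*}
\epsilon_{hrwd}&=\sum_{t=1}^{T}\gamma^{t-1}\,
 \E\big|R_{s_t}^{a_t}-\hat R_{z_t}^{a_t}\big|
 &&\text{(hallucinated reward error)},\\
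\epsilon_{erwd}&=\sum_{t=1}^{T}\gamma^{t-1}\,
 \E\big|R_{s_t}^{a_t}-\hat R_{s_t}^{a_t}\big|
 &&\text{(reward error in environment states)},\\
\epsilon_{dyn}&=\sum_{t=1}^{T-1}\gamma^{t}\,
 \E\big[1-\hat P_{z_t}^{a_t}(\sigma_{s_t}^{a_t})\big]
 &&\text{(hallucinated one-step error)}.
\end{align*}

\section{Bounding Value Error}\label{sec:proof}

Write $\Delta_t=R_{s_t}^{a_t}-\hat R_{z_t}^{a_t}$. We begin with
Theorem 5 of \citet{t18}.

\begin{theorem}\label{thm:main}
For every $\xi$ and every blind $\rho$, we have
$\epsilon_{val}\le\epsilon_{hrwd}$.
\end{theorem}
\begin{proof}
Since $\rho$ ignores states, each side of \eqref{eq:rollout} is an
ordinary rollout of $\rho$ in its own system. Given $(s_1,a_1)$, the
two discounted returns therefore have means $Q_T^\rho(s_1,a_1)$ and
$\hat Q_T^\rho(s_1,a_1)$. Moving the absolute value inside the
conditional expectation and the sum,
\[
\epsilon_{val}
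=\E\,\bigg|\,\E\Big[\sum_{t=1}^T\gamma^{t-1}\Delta_t\Bigm|s_1,a_1\Big]\bigg|
\le\sum_{t=1}^T\gamma^{t-1}\,\E|\Delta_t|
=\epsilon_{hrwd}.\qedhere
\]
\end{proof}

Next is Theorem 6 of \citet{t18}. It is stated there with $2M$ in
place of $M$, though the original proof also yields $M$.

\begin{theorem}\label{thm:tighter}
If, in addition, $\hat R$ takes values in $[0,M]$, then
$\epsilon_{hrwd}\le\epsilon_{erwd}+M\epsilon_{dyn}$.
\end{theorem}
\begin{proof}
On every outcome of the experiment,
\[
|\Delta_t|\le\big|R_{s_t}^{a_t}-\hat R_{s_t}^{a_t}\big|
+M\,\mathbf 1\{z_t\ne s_t\},
\]
because equality holds when $z_t=s_t$ and $|\Delta_t|\le M$
always. By \eqref{eq:rollout}, $z_1=s_1$ and
$\Pr(z_{t+1}\ne s_{t+1})=\E[1-\hat P_{z_t}^{a_t}(\sigma_{s_t}^{a_t})]$.
Take expectations in the display and sum with weights $\gamma^{t-1}$.
\end{proof}

Both bounds are sharp. In Section \ref{sec:example},
$\epsilon_{val}$ and $\epsilon_{hrwd}$ both equal \eqref{eq:example},
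which is $(M-r)\epsilon_{dyn}$, while $\epsilon_{erwd}=0$. Taking
$r=0$ gives equality in both theorems. Taking $r<-M$ shows that some
restriction on the range of $\hat R$ is necessary, even with the
constant $2M$. The original proof uses this restriction implicitly,
also to obtain $|\Delta_t|\le M$.

\section{Implications for MBRL}\label{sec:implications}

The closest arguments are the original ones. To prove Theorem
\ref{thm:main}, \citet{t18} expands each value over state
distributions and then over action sequences, separates the first time
step, multiplies each term by a sum equal to one to form a product
distribution, and reassembles $H^t_{\xi,\rho}$. To prove Theorem
\ref{thm:tighter}, that paper splits $H^t_{\xi,\rho}$ into diagonal
and off-diagonal parts, dominates the first by $D^t_{\xi,\rho}$, and
evaluates the second through a recursion for $H^{t+1}_{\xi,\rho}$. Our
proof retains two ideas from those arguments, the triangle inequality
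and the distinction between $z_t=s_t$ and $z_t\ne s_t$. It removes the
calculations around them.

The individual steps have other precedents. Bounding a difference of
expectations by putting both variables on one probability space is the
classical coupling method \citep{lindvall}. \citet{havens} compare
returns term by term along a shared action sequence, for a
deterministic model whose loss is bounded uniformly over
trajectories. \citet{grimm} relate a squared version of the MuZero
loss to value equivalence using the tower property and Jensen's
inequality, which is the step used in Theorem \ref{thm:main}. Other
bounds separate reward error from dynamics error, as Theorem
\ref{thm:tighter} does, but in terms of worst-case one-step
errors. These include the tight simulation lemma of \citet{lobel} and
the Lipschitz bound of \citet{timor}.

The short proof also shows what each assumption is for. Both theorems
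hold unchanged for an ``unrolled'' model, which uses a different
$\hat P^t$ at each step. Determinism only serves to name the next
environment state in Theorem \ref{thm:tighter}. Blindness only ensures
that shared actions give each rollout its correct law. The product
form of $H^t_{\xi,\rho}$, around which the original calculation is
built, is not needed for Theorem \ref{thm:main} at all. That theorem
therefore holds for stochastic environments and arbitrary policies,
with $\Delta_t$ the difference of the step-$t$ rewards under
\emph{any} coupling of the two rollouts given $(s_1,a_1)$. The bound
may then be loose, since independent rollouts can disagree even when
the model is perfect \citep{t17,jiang}.

\subsection{From Value Error to Control}

\citet{t18} applies these bounds to the Hallucinated DAgger-MC
algorithm (H-DAgger-MC), which alternates between planning with a
model and training it on parallel rollouts. The application relies on
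a separate planning lemma (Lemma 1 there), which fails as stated. If
the model underestimates a good action, the planner avoids it, and the
training distribution need not reveal the mistake.

The appendix gives a counterexample to that lemma and to the resulting
guarantee in terms of $\epsilon_{hrwd}$. It then recovers the
guarantee after a small change to the sampling step, for rollout
policies with i.i.d.\ actions. Theorems \ref{thm:main} and
\ref{thm:tighter} do not depend on any of this.

\section{Conclusion}

Value error takes an absolute value after averaging the reward
differences along parallel rollouts, and hallucinated reward error
takes it before. This gives the main bound. The comparison with
dynamics error follows because a reward difference is an ordinary
reward error when the two states agree, and is at most $M$ when they
do not.

\appendix

\section{Details of the Control Guarantee}

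Let $\mu$ be the initial state distribution. For a policy $\pi$ run in
the environment from $\mu$, let $J(\pi)$ be its expected discounted
return and let
$d_\pi(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=s)$. Write
$d\otimes\pi$ for the law of a state drawn from $d$ together with an
action drawn from $\pi$ at that state.

The one-ply Monte Carlo planner estimates $\hat Q_T^\rho$ by a sample
average $\bar Q$ and returns a policy $\hat\pi$ that is greedy for
$\bar Q$. Put $V_T^\rho(s)=\E_{a\sim\rho}Q_T^\rho(s,a)$ and
$(BV)(s)=\max_a[R_s^a+\gamma V(\sigma_s^a)]$. The planner's error is
\[
\epsilon_{mc}=\frac{4\eta+2\delta}{1-\gamma},\qquad\text{where}\quad
\eta=\|\bar Q-\hat Q_T^\rho\|_\infty,\quad
\delta=\|BV_T^\rho-V_T^\rho\|_\infty .
\]
Given an exploration distribution $\nu$ on state-action pairs,
H-DAgger-MC starts its training rollouts from
\begin{equation}\label{eq:xi}
\xi=\tfrac12\,d_{\hat\pi}\otimes\hat\pi+\tfrac14\,\nu
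+\tfrac14\big((1-\gamma)\mu+\gamma\,\nu P\big)\otimes\hat\pi,
\end{equation}
where $\nu P$ is the law of $\sigma_s^a$ for $(s,a)\sim\nu$. The first
inequality in each of Lemma 7 and Theorem 8 of \citet{t18} asserts
that, for every $\pi$ and on average over the iterations,
\begin{equation}\label{eq:claim}
J(\pi)-J(\hat\pi)\le
\frac{4\,c_\nu^\pi}{1-\gamma}\,\epsilon_{hrwd}+\epsilon_{mc},
\qquad
c_\nu^\pi=\sup_{s,a}\frac{(d_\pi\otimes\pi)(s,a)}{\nu(s,a)}.
\end{equation}
Lemma 1 there is the same assertion for a single model, with
$\nu=d_\pi\otimes\pi$, $c_\nu^\pi=1$, and $\epsilon_{val}$ in place of
$\epsilon_{hrwd}$.

\subsection{A Counterexample}

\begin{proposition}
There is a deterministic environment, a model, a blind $\rho$, and a
policy $\pi$ such that $J(\pi)-J(\hat\pi)=\frac12$, although
$\epsilon_{val}=\epsilon_{hrwd}=\epsilon_{mc}=0$ under \eqref{eq:xi}
with $\nu=d_\pi\otimes\pi$.
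\end{proposition}
\begin{proof}
Take $\gamma=\frac12$, $T\ge2$, and two actions $\mathsf a$ and
$\mathsf b$. The environment has states $x,y,e$ and starts at $x$. The
model has one more state, $y'$. In both systems $e$ is absorbing and
pays nothing. The other rewards and successors are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $(x,\mathsf a)$ & $(x,\mathsf b)$ & $(y,\mathsf a)$
 & $(y,\mathsf b)$ & $(y',\text{either})$\\
\midrule
Environment & $0,\ y$ & $1,\ e$ & $4,\ e$ & $1,\ e$ & \\
Model & $0,\ y'$ & $1,\ e$ & $0,\ e$ & $1,\ e$ & $4,\ e$\\
\bottomrule
\end{tabular}
\end{center}
Let $\rho$ always choose $\mathsf a$. Rollouts are then deterministic,
so $\eta=0$. The values of $V_T^\rho$ at $x,y,e$ are $2,4,0$, which
form a fixed point of $B$, so $\delta=0$.

The planner chooses $\mathsf a$ at $x$ (model value $2$ against $1$)
and $\mathsf b$ at $y$ ($1$ against $0$). Hence
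$J(\hat\pi)=\frac12$. Let $\pi$ always choose $\mathsf b$, so that
$J(\pi)=1$. Neither policy chooses $\mathsf a$ at $y$, so
$\xi(y,\mathsf a)=0$. From every other starting pair, the two systems
produce identical reward sequences under $\rho$. Thus
$\epsilon_{val}=\epsilon_{hrwd}=0$.
\end{proof}

If the model classes contain only this model, every iteration of
H-DAgger-MC is the same, and \eqref{eq:claim} reads $\frac12\le0$. The
failure does not depend on how $0/0$ is interpreted in $c_\nu^\pi$.
Mixing the uniform distribution into $\nu$ with a small weight
$\alpha$ gives $\nu$ full support and makes the right side
$O(\alpha)$.

\subsection{Analysis with Modified Sampling}

Change the first term of \eqref{eq:xi} so that, half of the time, the
starting action is drawn from $\rho$. Then, pointwise,
\begin{equation}\label{eq:cover}
\xi\ge\tfrac14\,d_{\hat\pi}\otimes\hat\pi
+\tfrac14\,d_{\hat\pi}\otimes\rho .
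\end{equation}
The proof below uses the telescoping identity behind the performance
difference lemma \citep{kakade}. See \citet[Lemma 2]{cheng} for the
form with an arbitrary function.

\begin{theorem}\label{thm:control}
Suppose that $\rho$ draws its actions i.i.d.\ from a fixed
distribution, such as the uniform one, and that $\xi$ satisfies
\eqref{eq:cover}. Then for every policy $\pi$,
\[
J(\pi)-J(\hat\pi)\le
\frac{4}{1-\gamma}\,\epsilon_{hrwd}+\frac12\,\epsilon_{mc}.
\]
\end{theorem}
\begin{proof}
Abbreviate $Q=Q_T^\rho$, $V=V_T^\rho$, and $f=|Q-\hat Q_T^\rho|$.
Along any trajectory,
$\sum_{t\ge1}\gamma^{t-1}(\gamma V(s_{t+1})-V(s_t))=-V(s_1)$. So every
policy $\pi'$ satisfies
\[
(1-\gamma)\big(J(\pi')-\E_\mu V\big)
=\E_{(s,a)\sim d_{\pi'}\otimes\pi'}
\big[R_s^a+\gamma V(\sigma_s^a)-V(s)\big].
\]
For $\pi'=\pi$, the right side is at most $\delta$. For
$\pi'=\hat\pi$, we use
$R_s^a+\gamma V(\sigma_s^a)=Q_{T+1}^\rho(s,a)\ge Q(s,a)$, which holds
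because $\rho$ is i.i.d.\ and rewards are nonnegative. Subtract the
two cases, and let $s\sim d_{\hat\pi}$, $a\sim\hat\pi(\cdot\mid s)$,
and $b\sim\rho$. Then
\begin{align*}
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)
&\le\delta+\E\big[Q(s,b)-Q(s,a)\big]\\
&\le\delta+2\eta+\E\big[f(s,a)+f(s,b)\big]
 &&\text{since }\bar Q(s,b)\le\bar Q(s,a),\\
&\le\delta+2\eta+4\epsilon_{val}
 &&\text{by \eqref{eq:cover}}.
\end{align*}
Theorem \ref{thm:main} completes the proof.
\end{proof}

Now average over iterations, measuring each iteration's errors on
rollouts generated by its own model and plan. Since $c_\nu^\pi\ge1$,
this gives \eqref{eq:claim} for the modified algorithm. The bound in
terms of separate reward and dynamics errors then follows from Theorem
\ref{thm:tighter}. The exploration distribution plays no part in
Theorem \ref{thm:control}, because $\delta$ already measures the
quality of $\rho$ at every state. For the same reason, the guarantee
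is informative only when the rollout policy is itself fairly good.

\end{document}
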